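\documentclass[10pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hX}{\mathbb{X}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{\Large\bf Equilibria of Nonconvex Load Balancing: How the Shape of the Charging Pattern Determines Suboptimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An electric vehicle (EV) that must follow a fixed charging pattern can choose only its start time. Gan, Topcu, and Low gave a distributed randomized algorithm that selects the start times of $n$ EVs so as to flatten demand. Its stationary profiles are the Nash equilibria of a charging game, and they showed that these have suboptimality ratio $O(1/n)$. Their guarantee does not involve the shape of the pattern. We ask how the shape affects the quality of the equilibria, and find that smoother patterns have worse ones.

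A pattern has order $r$ if, roughly, its derivative of order $r-1$ is the first to jump. For identical EVs and arbitrary nonnegative base loads, we prove that the worst ratio is $O(1/n^2)$ when $r\le2$, which covers rectangles and trapezoids, and $\Theta(n^{-r/(r-1)})$ when $r\ge2$ and start times are continuous. We also determine its order on every uniform grid of start times. The unmodified algorithm meets these bounds for continuous start times, in expectation, after $n$ iterations. For rectangles we compute the worst additive gap exactly: in the case study of Gan, Topcu, and Low it is $16Y$ for all $n\ge35$, where $Y$ is the squared norm of the pattern, whereas their bound is $2nY$. In contrast, if the fleet has two different deadlines, then $2nY$ can be the exact worst case, whatever the pattern.
\end{abstract}

\section{Introduction}
A fleet of electric vehicles (EVs) is a large load, but a flexible one. If the vehicles charge when other demand is low, the total demand becomes flatter and cheaper to serve. When a battery has to be charged without interruption and along a prescribed pattern, its admissible charging profiles are the time shifts of one function, and the scheduling problem is nonconvex.

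Gan, Topcu, and Low \cite{gtl} proposed a randomized algorithm for this problem, in which all EVs respond in parallel to a broadcast of the total demand. The algorithm is at rest exactly when no single EV can flatten the demand further. They proved that the squared norm of the demand then exceeds its minimum by at most $2nY$, where $n$ is the number of EVs and $Y$ is the squared norm of the pattern. The minimum is of order $n^2$, so the suboptimality ratio is $O(1/n)$.

This bound uses only that the admissible profiles are nonnegative and have equal norms. It does not use that they are shifts of each other. Moreover, when the EVs are identical, as in the simulations of \cite{gtl}, the very first iterate already has expected excess at most $nY$ (Theorem \ref{thm:rate}). The bound therefore does not show that any later iteration is useful. This leads to the question studied here: \emph{how good are the stationary profiles for a given charging pattern, and which feature of the pattern decides it?}

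The deciding feature turns out to be the sharpest edge of the pattern. One jump or one corner keeps the excess bounded as the fleet grows. If all corners are rounded off, the EVs can remain in large synchronized groups that no member wants to leave, and the excess grows as a power of $n$.

\subsection*{Literature review}
Charging games in which each EV picks a start time are studied as potential games in \cite{beaude}, where efficiency is examined in the limit of many EVs. Asymptotic efficiency under convex charging constraints is treated in \cite{deori}, and approximate equilibria of nonconvex aggregative games are constructed in \cite{liu}. For nonconvex aggregative optimization, the stochastic Frank--Wolfe algorithm of \cite{bonnans} has normalized error $O(1/k)$ after $k\le2n$ iterations, so its guarantee also ends at $O(1/n)$. Bounds of order $1/n^2$ are obtained in \cite{wang,bonnans} from the Shapley--Folkman lemma. They concern the global optimum, or a solution recovered from a convex relaxation, and they grow with the number of time slots. They do not apply to an arbitrary equilibrium.

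With identical EVs, a stationary profile is a local optimum under single exchanges of a dispersion objective with a distance of negative type and a linear term. Cevallos, Eisenbrand, and Zenklusen \cite{cez} prove a $1-O(1/n)$ guarantee for local search on such objectives. They pair the current solution with an optimal one, and the distances within pairs form an error term. We start from the same identity, and show that for time shifts a suitable pairing makes this term much smaller.

The objective can also be read as a kernel discrepancy of the start times. Recent work on such discrepancies treats global minimizers \cite{colasanto}, points of zero gradient \cite{chen}, and local minimizers with free weights \cite{logarajah}. These notions differ from ours, in which one point of fixed weight may move anywhere while the others stay. That weak repulsion produces clusters is known for interaction energies \cite{carrillo}.

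Our main estimate bounds a transport cost by the norm of a convolution. Inequalities of this type are used for mixture models \cite{nguyen}, under lower bounds on the Fourier transform of the kernel. The transform of a charging pattern typically has infinitely many real zeros, and we deal with them through Wiener's averaging argument and the Logvinenko--Sereda theorem \cite{kovrijkine}. The test function for patterns with a corner follows the idea of Rio's inequality \cite{rio}. We know of no earlier result that determines the quality of the equilibria from the pattern.

\subsection*{Summary of contributions}
First, for identical EVs with continuous start times, we find the order of the worst stationary profile (Theorems \ref{thm:upper}--\ref{thm:smooth}).
\begin{center}
\begin{tabular}{llll}
\hline
Order of the pattern & Example & Additive gap & Suboptimality ratio\\
\hline
$1$ & rectangle & $O(1)$ & $O(n^{-2})$\\
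$2$ & trapezoid & $\Theta(1)$ & $\Theta(n^{-2})$\\
$3$ & raised-cosine ramps & $\Theta(\sqrt n)$ & $\Theta(n^{-3/2})$\\
$r\ge2$ & B-spline of degree $r-1$ & $\Theta(n^{(r-2)/(r-1)})$ & $\Theta(n^{-r/(r-1)})$\\
\hline
\end{tabular}
\end{center}
On a grid with $m$ steps, the worst gap for $r\ge2$ is of order $\min\{n^{1/(r-1)},m^2\}^{r-2}$. For every pattern the gap is $o(n)$, and for infinitely smooth patterns it can be $n^{1-o(1)}$.

Second, the same exponent gives a convergence rate for the algorithm of \cite{gtl} (Theorem \ref{thm:rate}). For rectangles and trapezoids, the expected ratio after $k$ iterations is $O(1/k^2+1/n^2)$.

Third, we compute two worst cases exactly. For a fleet with two deadlines, the bound $2nY$ cannot be lowered at all (Theorem \ref{thm:deadlines}). For identical rectangles whose duration divides the horizon, the worst gap of a large fleet is an explicit constant (Theorem \ref{thm:rect}).

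\section{Problem formulation}

\subsection{The load balancing problem}
A \emph{pattern} is a bounded measurable function $\varphi:\R\to[0,\infty)$ that vanishes outside $[0,\ell]$ and has $Y:=\|\varphi\|^2>0$. Norms and inner products without subscripts are those of $L^2$. Write $\varphi_s(t):=\varphi(t-s)$. The horizon is $[0,T]$, and $\sigma:=T-\ell>0$ is the latest possible start time.

There are $n\ge2$ EVs. EV $i$ has a nonempty compact set $S_i\subseteq[0,\sigma]$ of start times and admissible profiles $\hX_i:=\{\varphi_s:s\in S_i\}$. Given a base load $b\in L^2[0,T]$, the problem of \cite{gtl} is
\[
\textbf{LB:}\quad \min~ L(x):=\Big\|b+\sum_{i=1}^n x_i\Big\|^2\qquad\text{s.t. } x_i\in\hX_i,\quad i=1,\ldots,n.
\]
Let $d:=b+\sum_ix_i$ be the total demand, let $L^*$ be the optimal value, and put
\[
\gap(x):=L(x)-L^*,\qquad \subopt(x):=\gap(x)/L^*.
\]
We use the ratio only when $b\ge0$, in which case $L^*\ge(n\int\varphi)^2/T$. If also $\|b\|_\infty=O(n)$, then $L^*=\Theta(n^2)$.

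\subsection{The algorithm and its stationary profiles}
All EVs need the same energy, so the weights in \cite[Algorithm 2]{gtl} are equal, and that algorithm takes the following form. Start from $x^{(0)}=0$. Given $x=x^{(k)}$, EV $i$ finds a distribution on $\hX_i$ whose mean $z_i$ minimizes
\begin{equation}\label{eq:Q}
Q_i(z):=2\ip{d-x_i}{z-x_i}+(n-1)\|z-x_i\|^2
\end{equation}
over the closed convex hull of $\hX_i$. The EVs draw $x_i^{(k+1)}$ independently from these distributions. We omit the stopping test. A profile is \emph{stationary} if this step leaves it unchanged with probability one.

For a function $g$, define the price of a start time and the penalty for a move by
\[
W_g(s):=\ip{g}{\varphi_s},\qquad \kappa(u):=\tfrac12\|\varphi_u-\varphi\|^2=Y-\ip{\varphi_u}{\varphi}.
\]
The function $\kappa$ is even and continuous, $0\le\kappa\le Y$, and $\kappa(u)=Y$ for $|u|\ge\ell$. A profile with start times $s_1,\ldots,s_n$ is stationary if and only if
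\begin{equation}\label{eq:nash}
W_d(s_i)-W_d(s)\le\kappa(s-s_i)\qquad\text{for all $i$ and all } s\in S_i.
\end{equation}
This is the Nash condition of \cite[Theorem 3]{gtl}, and it does not require $\varphi$ to be continuous. Indeed, \eqref{eq:nash} says that $\ip{d-x_i}{y-x_i}\ge0$ for all $y\in\hX_i$, which is the condition for $z_i=x_i$. A distribution on a sphere whose mean lies on that sphere is a point mass. Note also that adding a constant to $b$ changes neither \eqref{eq:nash} nor the gap.

\subsection{The order of a pattern}
\begin{definition}
Let $r\ge1$ be an integer. A pattern has \emph{order} $r$ if its $r$th distributional derivative on $\R$ is a finite signed measure with at least one atom.
\end{definition}
Equivalently, $\varphi^{(r-1)}$ has bounded variation and at least one jump. The instants of switching on and off count. A pattern that switches on abruptly and then tapers smoothly has order $1$, a trapezoid has order $2$, and a plateau with raised-cosine ramps has order $3$. To a pattern of order $r$ we attach the exponent
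\[
\alpha:=\begin{cases}2,& r\le2,\\ r/(r-1),& r\ge3.\end{cases}
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on $\varphi$ and $\sigma$, and never on $n$, $b$, or the sets of start times.

\section{Suboptimality of stationary profiles}

\subsection{Identical EVs}
Suppose that $S_i=S$ for all $i$. Let $\Gamma_n(S)$ be the supremum of $\gap(x)$ over all base loads and all stationary profiles. The bound of \cite[Theorem 4]{gtl} reads $\Gamma_n(S)\le2nY$. The sets of main interest are the grids $G_m:=\{j\sigma/m:0\le j\le m\}$ and the interval $G_\infty:=[0,\sigma]$.

\subsection*{\bf Upper bound}
\begin{theorem}\label{thm:upper}
Let $\varphi$ have order $r$. For every $S$ and $n$,
\[
\Gamma_n(S)\le Cn^{2-\alpha}=\begin{cases}C,& r\le2,\\ Cn^{(r-2)/(r-1)},& r\ge3.\end{cases}
\]
If $r\ge3$, then also $\Gamma_n(G_m)\le Cm^{2r-4}$.
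\end{theorem}
Thus every stationary profile has ratio $O(n^{-\alpha})$, however irregular the nonnegative base load and however fine the grid. The proof, in Appendix \ref{app:upper}, pairs the $i$th earliest start time with the $i$th earliest start time of an optimal profile. It then shows that the paired times are close whenever the two demands are close.

\subsection*{\bf Lower bound}
\begin{theorem}\label{thm:lower}
Let $\varphi$ have order $r\ge2$. There is $n_0$ such that, for $n\ge n_0$, $n_0\le m\le\infty$, and $S=G_m$, some continuous base load with $0\le b\le Cn$ has a stationary profile $x$ with
\[
\gap(x)\ge c\,\min\big\{n^{1/(r-1)},\,m^2\big\}^{r-2}.
\]
\end{theorem}
Theorem \ref{thm:upper} is therefore sharp for each pattern of order $r\ge2$, jointly in $n$ and $m$, and for the ratio as well as the gap. The construction is given in Appendix \ref{app:lower}. Its mechanism is easiest to see on a periodic horizon, where no base load is needed. The next example is not used in the proofs.

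\begin{example}
Let time be a circle of length $1$, with $\ell\le1/2$, $r\ge3$, and $b=0$. Start $n/N$ EVs at each of $N$ equally spaced times. Then
\[
W_d(s)=n\sum_{j\in\Z}|\hat\varphi(2\pi jN)|^2\cos(2\pi jNs),\qquad \hat\varphi(\xi):=\int e^{-\mathrm i\xi t}\varphi(t)\,dt.
\]
Since $|\hat\varphi(\xi)|\le C|\xi|^{-r}$, a move by $|u|\le1/2$ lowers the price by at most $CnN^{2-2r}u^2$. Its penalty is at least $cu^2$. So the profile is stationary when $n\le cN^{2r-2}$. By Wiener's lemma, $|\hat\varphi(2\pi N)|\ge cN^{-r}$ for infinitely many $N$, and for these the demand has variance at least $cn^2N^{-2r}$. For $n$ of order $N^{2r-2}$ this is of order $n^{(r-2)/(r-1)}$, whereas $n$ equally spaced start times give variance $O(n^{2-2r})$.
\end{example}

\subsection*{\bf Patterns without a finite order}
\begin{theorem}\label{thm:smooth}
For every pattern, $\sup_S\Gamma_n(S)=o(n)$. If $\varphi\in C^\infty(\R)$, then for each $\epsilon>0$ one has $\Gamma_n(G_\infty)\ge n^{1-\epsilon}$ for all large $n$.
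\end{theorem}
For identical EVs, then, no fixed pattern attains the linear order of the bound in \cite{gtl}, yet no smaller power of $n$ is valid for all patterns. The proof is in Appendix \ref{app:smooth}.

\subsection*{\bf Convergence rate}
The algorithm need not reach a stationary profile before it is stopped. The next theorem applies to its iterates directly.

\begin{theorem}\label{thm:rate}
For identical EVs, $\Ex[\gap(x^{(1)})]\le nY$. If $\varphi$ has order $r$, then for all $S$, $b$, and $k\ge1$,
\[
\Ex\big[\gap(x^{(k)})\big]\le Cn^2\left(\frac1k+\frac1n\right)^{\alpha}.
\]
\end{theorem}
One iteration gives expected ratio $O(1/n)$, and $n$ iterations give $O(n^{-\alpha})$. The algorithm does not need to know $r$. The proof is in Appendix \ref{app:rate}.

\subsection{EVs with different deadlines}
The improvements above do not survive the introduction of a second deadline.

\begin{theorem}\label{thm:deadlines}
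Let $\varphi$ be any pattern, fix $a$ with $\ell<a<\sigma$, and let $n$ be even. Suppose that half of the EVs have $S_i=[0,a]$ and half have $S_i=[0,\sigma]$. Then the supremum of $\gap(x)$ over base loads and stationary profiles equals $2nY$.

If $\varphi$ is Lipschitz and $\eta>0$, then for all large even $n$ a gap of at least $(2-\eta)nY$ occurs with a continuous base load satisfying $0\le b\le C_{a,\eta}\,n$.
\end{theorem}
Hence the constant in the bound $2nY$ of \cite{gtl} is optimal, and so is the ratio $O(1/n)$ in the generality considered there. In the profile constructed in Appendix \ref{app:deadlines}, the EVs with the later deadline charge first. Such an inversion is necessary, as the following remark shows.

\begin{remark}
Let $S_i=[a_i,a_i']$, where both endpoints are nondecreasing in $i$. If $\varphi$ has order $r$, then every stationary profile with $s_1\le\cdots\le s_n$ has gap at most $Cn^{2-\alpha}$. Indeed, if feasible start times satisfy $t_i>t_j$ for some $i<j$, then $a_i\le a_j\le t_j<t_i\le a_i'\le a_j'$, so they can be exchanged. Some optimal profile is therefore sorted as well, and the proof of Theorem \ref{thm:upper} applies unchanged.
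\end{remark}

\section{Case Studies}

\subsection{Rectangular patterns}
For rectangles, the constant in Theorem \ref{thm:upper} can be found exactly.

\begin{theorem}\label{thm:rect}
Let $\varphi$ be constant on $[0,\ell)$, and let $T=q\ell$ for an integer $q\ge2$. Put
\[
K_q:=\begin{cases}(q^3-q)/12,& q\text{ odd},\\ (q^3-4q)/12,& q\text{ even}.\end{cases}
\]
Then $\Gamma_n(S)\le K_qY$ for all $n$ and $S$. Equality holds if $n\ge(q^3-q)/6$ and $S$ contains all multiples of $\ell/2$ in $[0,\sigma]$.
\end{theorem}
The proof is in Appendix \ref{app:rect}. In the simulations of \cite{gtl}, identical EVs draw $3.3$\,kW for four hours of a $24$-hour horizon and may start at any quarter hour. Here $q=6$, so the worst gap over all base loads is exactly $16Y$ for every $n\ge35$. This is smaller than $2nY$ by the factor $n/8$. In physical units, the variance of the total demand at any stationary profile is within $16Y/T=29.04\,\mathrm{kW}^2$ of the least possible, whatever the size of the fleet.

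\subsection{Ramped patterns}
Now replace the two jumps by ramps of a fixed duration. With linear ramps the gap remains bounded, uniformly over all grids. With raised-cosine ramps the worst gap on $G_m$ is $\Theta(\min\{\sqrt n,m^2\})$. Refining the grid then increases the worst gap, until the number of start times is of order $n^{1/4}$.

\section{Conclusions}
For identical EVs, the worst stationary profile of the algorithm of \cite{gtl} is governed by the first derivative of the charging pattern that jumps. A jump or a corner gives ratio $O(1/n^2)$, and a pattern of order $r\ge2$ gives $\Theta(n^{-r/(r-1)})$ with continuous start times. The algorithm meets these bounds in expectation after $n$ iterations. With two deadlines, the original bound can be exact for any pattern.

Our lower bounds concern the worst stationary profile, which is the quantity bounded in \cite{gtl}. We have not shown that the algorithm, started from zero, is likely to reach such a profile, nor that the dependence on $k$ in Theorem \ref{thm:rate} is optimal.

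\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
For feasible profiles $x_i=\varphi_{s_i}$ and $y_i=\varphi_{t_i}$, define
\[
D:=\sum_{i=1}^n\|y_i-x_i\|^2,\qquad A:=\Big\|\sum_{i=1}^n(y_i-x_i)\Big\|.
\]
Relabeling the EVs in $y$ changes $D$ but not $A$. We first bound the gap by $D-A^2$, and then bound $D$ in terms of $A$.

\begin{lemma}\label{lem:exchange}
With $d=b+\sum_ix_i$,
\begin{equation}\label{eq:exchange}
2\sum_{i=1}^n\ip{d-x_i}{y_i-x_i}=L(y)-L(x)+D-A^2.
\end{equation}
In particular, if $x$ is stationary and $y$ is optimal, then $\gap(x)\le D-A^2$.
\end{lemma}
\begin{proof}
Expanding $L(y)$ gives $2\sum_i\ip{d}{y_i-x_i}=L(y)-L(x)-A^2$. Since $\|x_i\|=\|y_i\|$, we have $-2\ip{x_i}{y_i-x_i}=\|y_i-x_i\|^2$. Adding these identities gives \eqref{eq:exchange}. If $x$ is stationary, each term on its left side is nonnegative.
\end{proof}

Let $\|\psi\|_{H^j}^2:=\frac1{2\pi}\int(1+\xi^2)^j|\hat\psi(\xi)|^2d\xi$ be the Sobolev norm on $\R$. We use the Logvinenko--Sereda theorem in the following form \cite{kovrijkine}. \emph{Let $E\subseteq\R$ be measurable, and suppose that for some $R,\theta>0$ every interval of length $2R$ meets $E$ in measure at least $2R\theta$. Then for each bounded interval $I$ there is a constant $C$ such that $\int_\R|\hat f|^2\le C\int_E|\hat f|^2$ for all $f\in L^2(\R)$ supported in $I$.}

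\begin{lemma}\label{lem:deconv}
Let $\varphi$ have order $r$ and let $I$ be a compact interval. There is $C=C(\varphi,I)$ such that
\[
\Big|\int\psi\,d\nu\Big|\le C\,\|\psi\|_{H^r}\,\|\varphi*\nu\|
\]
for every $\psi\in H^r(\R)$ and every finitely supported signed measure $\nu$ on $I$.
\end{lemma}
\begin{proof}
Let $\rho:=\varphi^{(r)}$, let $V$ be its total variation, and let $J:=\sum_t\rho(\{t\})^2>0$. For any $\xi_0\in\R$,
\[
\frac1{2R}\int_{\xi_0-R}^{\xi_0+R}|\hat\rho(\xi)|^2d\xi
=J+\iint_{t\ne t'}e^{-\mathrm i\xi_0(t-t')}\frac{\sin R(t-t')}{R(t-t')}\,d\rho(t)\,d\rho(t').
\]
After taking absolute values, dominated convergence shows that the double integral tends to zero as $R\to\infty$, uniformly in $\xi_0$. Fix $R$ so that the left side is always at least $J/2$. Since $|\hat\rho|\le V$, the set $E:=\{\xi:|\hat\rho(\xi)|^2\ge J/4\}$ occupies a fraction at least $J/(4V^2)$ of every interval of length $2R$. Also $|\hat\rho(\xi)|=|\xi|^r|\hat\varphi(\xi)|$, so
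\[
|\hat\varphi(\xi)|^2\ge\tfrac J4(1+\xi^2)^{-r},\qquad\xi\in E.
\]

Let $\beta$ be the $r$-fold convolution of $e^{-t}\mathbf 1_{[0,1]}(t)$. It is supported in $[0,r]$, and $\hat\beta(\xi)=\big((1-e^{-1-\mathrm i\xi})/(1+\mathrm i\xi)\big)^r$. Hence $|\hat\beta(\xi)|^2$ lies between two positive multiples of $(1+\xi^2)^{-r}$. Apply the Logvinenko--Sereda theorem to $\beta*\nu$, which is supported in $I+[0,r]$:
\[
\int_\R\frac{|\hat\nu|^2}{(1+\xi^2)^r}\le C\int_\R|\hat\beta\hat\nu|^2\le C\int_E|\hat\beta\hat\nu|^2\le C\int_E|\hat\varphi\hat\nu|^2\le C\|\varphi*\nu\|^2.
\]
The lemma follows from $\int\psi\,d\nu=\frac1{2\pi}\int\hat\psi\,\overline{\hat\nu}$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:sorted}
Let $\varphi$ have order $r$, and let $s_1\le\cdots\le s_n$ and $t_1\le\cdots\le t_n$ lie in $[0,\sigma]$. With $p:=\max\{r,2\}$,
\begin{equation}\label{eq:DA}
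D\le Cn^{1-2/p}A^{2/p}.
\end{equation}
Consequently, for all $\lambda>0$,
\begin{equation}\label{eq:young}
\lambda D-A^2\le C\lambda^\alpha n^{2-\alpha}.
\end{equation}
If $r\ge3$ and all start times lie in $G_m$, then also $D\le Cm^{r-2}A$.
\end{lemma}
\begin{proof}
Let $\chi\in H^{r-1}(\R)$ be supported in $[0,\sigma]$. Multiply $\tau\mapsto\int_0^\tau\chi$ by a fixed smooth cutoff that equals $1$ on $[0,\sigma]$. The product $\psi$ satisfies $\|\psi\|_{H^r}\le C\|\chi\|_{H^{r-1}}$. Lemma \ref{lem:deconv} with $\nu=\sum_i(\delta_{t_i}-\delta_{s_i})$ gives
\begin{equation}\label{eq:test}
\sum_{i=1}^n\int_{s_i}^{t_i}\chi(\tau)\,d\tau\le C\|\chi\|_{H^{r-1}}A,
\end{equation}
where the integrals are oriented. We choose $\chi$ so that all of them are nonnegative.

Put $u_i:=|t_i-s_i|$ and
\[
U_+:=\bigcup_{s_i<t_i}(s_i,t_i),\qquad U_-:=\bigcup_{t_i<s_i}(t_i,s_i).
\]
These sets are disjoint. Indeed, $s_i<\tau<t_i$ and $t_j<\tau<s_j$ would give $s_i<s_j$ and $t_j<t_i$, contradicting the sorting. Define
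\[
w(\tau):=\dist(\tau,\R\setminus U_+)-\dist(\tau,\R\setminus U_-).
\]
This function is supported in $[0,\sigma]$ and is $2$-Lipschitz. Strictly between $s_i$ and $t_i$, it has the sign of $t_i-s_i$, and $|w(\tau)|\ge\min\{|\tau-s_i|,|\tau-t_i|\}$.

\emph{Case $r=1$.} Taking $\chi=\sgn(w)$ in \eqref{eq:test} gives $\sum_iu_i\le CA$. Since $\varphi$ has bounded variation, $\|\varphi_u-\varphi\|^2\le\|\varphi\|_\infty\|\varphi_u-\varphi\|_1\le C|u|$. Hence $D\le CA$.

For $r\ge2$ we have $\|\varphi_u-\varphi\|\le|u|\,\|\varphi'\|$, so it suffices to bound $\sum_iu_i^2$.

\emph{Case $r=2$.} Take $\chi=w$. Then $\|\chi\|_{H^1}\le C$, and the $i$th integral in \eqref{eq:test} is at least $u_i^2/4$. Hence $D\le CA$.

\emph{Case $r\ge3$.} Fix a smooth probability density $\omega$ supported in $[-1/8,1/8]$. For $0<h\le\sigma$, take
\[
\chi:=\big(h^{-1}\omega(\cdot/h)\big)*\big(\sgn(w)\,\mathbf 1_{\{|w|>h/8\}}\big).
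\]
This function is nonnegative on $U_+$, nonpositive on $U_-$, and zero elsewhere. It equals $\sgn(w)$ wherever $|w|>h/4$. So every integral in \eqref{eq:test} is nonnegative, and the $i$th is at least $u_i-h/2\ge u_i/2$ when $u_i\ge h$. Moreover $|\chi^{(j)}|\le Ch^{-j}$ for $j\le r-1$, whence $\|\chi\|_{H^{r-1}}\le Ch^{1-r}$. Therefore
\[
\sum_{i:\,u_i\ge h}u_i\le Ch^{1-r}A.
\]
This holds trivially for $h>\sigma$ too. Grouping the $u_i$ into the intervals $[2^jh,2^{j+1}h)$ and using $r>2$, we get
\begin{equation}\label{eq:tail}
\sum_{i:\,u_i\ge h}u_i^2\le\sum_{j\ge0}2^{j+1}h\cdot C(2^jh)^{1-r}A\le Ch^{2-r}A.
\end{equation}
Thus $\sum_iu_i^2\le nh^2+Ch^{2-r}A$ for all $h>0$. Choosing $h=(A/n)^{1/r}$, or letting $h\to0$ if $A=0$, proves \eqref{eq:DA}. On $G_m$ every nonzero $u_i$ is at least $\sigma/m$, and \eqref{eq:tail} with $h=\sigma/m$ gives $D\le Cm^{r-2}A$.

Finally, Young's inequality gives $MA^{2/p}\le A^2+M^{p/(p-1)}$ for $M\ge0$. Take $M=C\lambda n^{1-2/p}$. Since $p/(p-1)=\alpha$ and $(1-2/p)\alpha=2-\alpha$, this proves \eqref{eq:young}.
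\end{proof}

\noindent{\it Proof of Theorem \ref{thm:upper}:}
Let $x$ be stationary and $y$ optimal. The EVs are identical, so both lists of start times may be assumed sorted. Lemma \ref{lem:exchange} and \eqref{eq:young} with $\lambda=1$ give $\gap(x)\le Cn^{2-\alpha}$. For $r\ge3$ and $S=G_m$, we also have $\gap(x)\le Cm^{r-2}A-A^2\le C^2m^{2r-4}/4$.
$\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
All our lower bounds use the same device. Choose a function $g$ and a profile $x$, and set $b:=g-\sum_ix_i$ on $[0,T]$. Then $d=g$, so stationarity depends only on $W_g$. For any feasible $y$,
\begin{equation}\label{eq:device}
\gap(x)\ge L(x)-L(y)=2\ip{g}{\Delta}-\|\Delta\|^2,\qquad\Delta:=\sum_{i=1}^n(x_i-y_i).
\end{equation}
Here the price will be a cosine. The EVs sit at its crests in $x$ and move to its troughs in $y$.

\begin{lemma}\label{lem:price}
For any pattern and $0<h\le\sigma$, there is a continuous $g_h$ with $W_{g_h}(s)=\cos(\pi s/h)$ on $[0,\sigma]$. If $\varphi$ has order $r$, one can take $\|g_h\|_\infty\le Ch^{-r-1/2}$.
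\end{lemma}
\begin{proof}
Put $\xi:=\pi/h$ and $\mu_j:=\int u^je^{\mathrm i\xi u}\varphi(u)\,du$. The function $\hat\varphi$ is entire and not identically zero, so there is a least $j\ge0$ with $\mu_j\ne0$. By the binomial theorem, $\int t^je^{\mathrm i\xi t}\varphi(t-s)\,dt=\mu_je^{\mathrm i\xi s}$. Hence $g_h(t):=\mathrm{Re}(t^je^{\mathrm i\xi t}/\mu_j)$ proves the first claim.

For the second, let $\psi$ be $\cos(\pi s/h)$ times a fixed smooth cutoff that equals $1$ on $I:=[-\sigma,2\sigma]$. Then $\|\psi\|_{H^r}\le Ch^{-r}$. By Lemma \ref{lem:deconv}, the map $\varphi*\nu\mapsto\int\psi\,d\nu$ is a well-defined linear functional of norm at most $Ch^{-r}$ on the span of $\{\varphi_s:s\in I\}$. The Riesz representation theorem gives $f\in L^2(\R)$ with $W_f=\psi$ on $I$ and $\|f\|\le Ch^{-r}$. Put
\[
g_h(t):=\frac{\pi}{2h}\int_{-h/2}^{h/2}f(t+u)\,du.
\]
This function is continuous, and $|g_h|\le Ch^{-1/2}\|f\|$. For $s\in[0,\sigma]$, its price is $\frac\pi{2h}\int_{-h/2}^{h/2}\cos(\pi(s+u)/h)\,du=\cos(\pi s/h)$.
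\end{proof}

\noindent{\it Proof of Theorem \ref{thm:lower}:}
Let $\rho:=\varphi^{(r)}$ have total variation $V$.

\emph{Step 1: the crests are stationary.} For $|u|\le\sigma$,
\[
\kappa(u)=\frac1{2\pi}\int(1-\cos u\xi)|\hat\varphi(\xi)|^2d\xi\ge\frac{u^2}{8\pi}\int_{|\xi|\le1/\sigma}\xi^2|\hat\varphi(\xi)|^2d\xi=:c_0u^2,
\]
and $c_0>0$ because $\hat\varphi(0)>0$. Take $g:=(2c_0h^2/\pi^2)\,g_h$, with $h$ to be chosen. If $s_i$ is an even multiple of $h$, then for $s\in[0,\sigma]$,
\[
W_g(s_i)-W_g(s)=\frac{2c_0h^2}{\pi^2}\Big(1-\cos\frac{\pi(s-s_i)}h\Big)\le c_0(s-s_i)^2\le\kappa(s-s_i).
\]
So \eqref{eq:nash} holds whenever $d=g$ and all start times are even multiples of $h$.

\emph{Step 2: parameters.} Put $c_1:=2^{r+2}c_0/\pi^2$. Since $2r-3>0$, we can fix $0<\theta\le\sigma/(2r)$ with $V^2\theta^{2r-3}\le c_1/2$. Let
\[
N:=\Big\lfloor\min\big\{(2^{1-r}n)^{1/(2r-2)},\ m\theta/\sigma\big\}\Big\rfloor,
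\]
which is at least $1$ when $n$ and $m$ are large. Let $h$ be the largest multiple of $\sigma/m$ not exceeding $\theta/N$, or $h:=\theta/N$ if $m=\infty$. Since $\theta/N\ge\sigma/m$, we have $\theta/2\le Nh\le\theta$.

\emph{Step 3: the two profiles.} Define nonnegative integers $v_j$ by
\begin{equation}\label{eq:poly}
\sum_j(-1)^jv_jz^j=\big(1-z+z^2-\cdots-z^{2N-1}\big)^r=(1-z)^r\big(1+z^2+\cdots+z^{2N-2}\big)^r.
\end{equation}
The degree is less than $2rN$, so $jh\in G_m$ whenever $v_j\ne0$. Evaluating at $z=\pm1$ shows that the $v_j$ with even $j$ sum to $(2N)^r/2$, and so do those with odd $j$.

In $x$, start $N^{r-2}v_j$ EVs at $jh$ for each even $j$. In $y$, start $N^{r-2}v_j$ EVs at $jh$ for each odd $j$. Either assignment uses $2^{r-1}N^{2r-2}\le n$ EVs, and the remaining EVs start at $0$ in both profiles. With $b:=g-\sum_ix_i$, the profile $x$ is stationary by Step 1. Moreover,
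\[
\Delta=N^{r-2}\sum_j(-1)^jv_j\varphi_{jh},\qquad
2\ip g\Delta=\frac{4c_0h^2}{\pi^2}N^{r-2}(2N)^r=c_1(Nh)^2N^{2r-4}.
\]

\emph{Step 4: cancellation in $\Delta$.} Let $B$ be the $r$-fold convolution of $\mathbf 1_{[0,h)}$. Then
\[
B\ge0,\qquad\int B=h^r,\qquad\sum_{j\in\Z}B(t-jh)=h^{r-1},\qquad B^{(r)}=(\delta_0-\delta_h)^{*r}.
\]
Let $\lambda_j$ be the coefficients of $(1+z^2+\cdots+z^{2N-2})^r$. They satisfy $0\le\lambda_j\le N^{r-1}$ and $\sum_j\lambda_j=N^r$. Hence $F:=\sum_j\lambda_jB(\cdot-jh)$ has $0\le F\le(Nh)^{r-1}$ and $\int F=(Nh)^r$. The factorization \eqref{eq:poly} gives $\Delta=N^{r-2}\varphi*F^{(r)}=N^{r-2}\rho*F$. Therefore
\[
\|\Delta\|^2\le N^{2r-4}V^2\|F\|^2\le N^{2r-4}V^2(Nh)^{2r-1}.
\]
By \eqref{eq:device} and the choice of $\theta$,
\[
\gap(x)\ge N^{2r-4}(Nh)^2\big(c_1-V^2(Nh)^{2r-3}\big)\ge\frac{c_1\theta^2}8N^{2r-4}\ge c\min\{n^{1/(r-1)},m^2\}^{r-2}.
\]

\emph{Step 5: size of the base load.} By Lemma \ref{lem:price}, $\|g\|_\infty\le Ch^{3/2-r}\le CN^{r-3/2}\le Cn$. So $b$ is continuous and $|b|\le Cn$. Adding a constant of order $n$ makes it nonnegative.
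$\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
Suppose that the first claim fails. Then for some $\epsilon>0$ and a sequence $n\to\infty$, there are instances with a stationary $x$ such that $\gap(x)\ge\epsilon n$. Let $y$ be optimal, and sort both lists of start times. Lemma \ref{lem:exchange} gives $D\ge\epsilon n$ and $A^2\le D\le2nY$.

Let $\mu_n$ and $\mu_n'$ be the empirical distributions of the two lists. Along a subsequence they converge weakly to distributions $\mu$ and $\mu'$ on $[0,\sigma]$. For each $g\in L^2$ the function $W_g$ is continuous, and
\[
\Big|\int W_g\,d(\mu_n-\mu_n')\Big|\le\|g\|\,A/n\longrightarrow0.
\]
Hence $\varphi*(\mu-\mu')=0$. The zeros of $\hat\varphi$ are isolated, so $\mu=\mu'$. The quantile functions $q_n$ and $q_n'$ of $\mu_n$ and $\mu_n'$ therefore converge almost everywhere to the same limit. By bounded convergence,
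\[
\frac Dn=2\int_0^1\kappa\big(q_n(v)-q_n'(v)\big)\,dv\longrightarrow0,
\]
a contradiction.

For the second claim, note that Steps 1--4 of Appendix \ref{app:lower} use only the first part of Lemma \ref{lem:price} and the finiteness of the measure $\varphi^{(r)}$. They do not use an atom. For $\varphi\in C^\infty(\R)$ they apply with every $r\ge2$, and give $\Gamma_n(G_\infty)\ge c_rn^{1-1/(r-1)}$ for large $n$. Choose $r$ with $1/(r-1)<\epsilon$.
$\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
In the first iteration, every EV minimizes the same function $Q(z)=2\ip bz+(n-1)\|z\|^2$. If $z$ is its minimizer, independence gives $\Ex[L(x^{(1)})]=\|b\|^2+nQ(z)+nY$. Let $y$ be optimal and put $\bar y:=\frac1n\sum_iy_i$. Then
\[
\|b\|^2+nQ(z)\le\|b\|^2+nQ(\bar y)=L^*-n\|\bar y\|^2,
\]
which proves the first claim.

Now let $k\ge1$, condition on the feasible profile $x=x^{(k)}$, and write $x^+=x^{(k+1)}$. We first recall the descent inequality from the proof of \cite[Proposition 2]{gtl}. Equal norms give $\Ex\|x_i^+-x_i\|^2=-2\ip{x_i}{z_i-x_i}$. By independence,
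\[
\Ex[L(x^+)]-L(x)=2\sum_i\ip{d-x_i}{z_i-x_i}+\sum_{i\ne j}\ip{z_i-x_i}{z_j-x_j}\le\sum_iQ_i(z_i).
\]
Label an optimal profile $y$ so that its start times are in the same order as those of $x$. For any $\gamma\in[0,1]$, we have $Q_i(z_i)\le Q_i(x_i+\gamma(y_i-x_i))$. Using \eqref{eq:Q}, \eqref{eq:exchange}, and then \eqref{eq:young},
\begin{align*}
\Ex[\gap(x^+)]&\le(1-\gamma)\,\gap(x)+\gamma\big[(1+(n-1)\gamma)D-A^2\big]\\
&\le(1-\gamma)\,\gap(x)+Cn^2\gamma\,(\gamma+1/n)^\alpha.
\end{align*}
Let $e_k:=\Ex[\gap(x^{(k)})]$. Take $\gamma=3/(k+2)$, remove the conditioning, and multiply by $k(k+1)(k+2)$:
\[
k(k+1)(k+2)\,e_{k+1}\le(k-1)k(k+1)\,e_k+Cn^2\big(k^{2-\alpha}+k^2n^{-\alpha}\big).
\]
Summing over $1\le k<K$ and using $\alpha\le2$ gives $(K^3-K)\,e_K\le Cn^2(K^{3-\alpha}+K^3n^{-\alpha})$. This is the second claim for $K\ge2$. For $K=1$ it follows from the first claim.
$\hfill\blacksquare$

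\section{Proof of Theorem \ref{thm:deadlines}}\label{app:deadlines}
Lemma \ref{lem:exchange} gives $\gap(x)\le D\le2nY$, which is the bound of \cite{gtl}. For the converse, let $0<\epsilon<\sigma-a$ be small and define the cubic
\[
P(s):=(a+\epsilon-s)^2\left(\frac{1-s/a}{(a+\epsilon)^2}+\frac{2s/a}{\epsilon^2}\right).
\]
Then $P(0)=1$, $P(a)=2$, and $P(a+\epsilon)=0$. The affine factor is increasing and positive for $s\ge0$. Hence $P\ge0$ on $[0,\sigma]$, and $\log P$ is concave on $[0,a]$. For small $\epsilon$ we also have $P(a-\ell)\ge2\ell^2(a-\ell)/(a\epsilon^2)\ge2$. By concavity of $\log P$,
\[
P\ge1\ \text{ on }[0,a],\qquad P\ge2\ \text{ on }[a-\ell,a].
\]
On polynomials of degree at most three, the map $g\mapsto W_g$ is triangular with diagonal entries $\int\varphi>0$. So there is a cubic $g$ with $W_g=YP$, and its coefficients are $O(\epsilon^{-2})$.

In $x$, start the EVs with $S_i=[0,\sigma]$ at $0$ and those with $S_i=[0,a]$ at $a$. Put $b:=g-\sum_ix_i$. We check \eqref{eq:nash}.
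\begin{itemize}
\item An EV at $0$ pays $Y$. No time in $[0,a]$ is cheaper. A move beyond $a$ saves at most $Y$ and has penalty $Y$, since $a>\ell$.
\item An EV at $a$ pays $2Y$. No time in $[a-\ell,a]$ is cheaper. A move to $[0,a-\ell]$ saves at most $Y$ and has penalty $Y$.
\end{itemize}
So $x$ is stationary. In $y$, start the EVs with $S_i=[0,a]$ at $0$ and the others at $a+\epsilon$. Then $\Delta=\frac n2(\varphi_a-\varphi_{a+\epsilon})$, and \eqref{eq:device} gives
\[
\gap(x)\ge2nY-\tfrac12n^2\kappa(\epsilon).
\]
Letting $\epsilon\to0$ proves the first claim. If $\varphi$ is Lipschitz, then $\kappa(\epsilon)\le\frac12\|\varphi'\|^2\epsilon^2$. The choice $\epsilon^2=4\eta Y/(n\|\varphi'\|^2)$ gives $\gap(x)\ge(2-\eta)nY$ and $|b|\le C_{a,\eta}\,n$. Adding a constant makes $b$ nonnegative.
$\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:rect}}\label{app:rect}
After rescaling time and power, we may assume that $\varphi=\mathbf 1_{[0,1)}$. Then $Y=1$, $\sigma=q-1$, and $\kappa(u)=\min\{|u|,1\}$. For profiles $x$ and $y$ with start times $s_i$ and $t_i$, put
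\[
F(\tau):=\#\{i:s_i\le\tau\}-\#\{i:t_i\le\tau\}.
\]
This function is integer valued and vanishes outside $[0,q-1)$, and $\Delta(\tau)=F(\tau)-F(\tau-1)$. Let $v_j:=(q+1)/2-j$ for $1\le j\le q$, so that $\sum_jv_j^2=(q^3-q)/12$. The $v_j$ are integers if $q$ is odd, and are at distance $1/2$ from the integers if $q$ is even. Hence, for all integers $a_1,\ldots,a_q$,
\begin{equation}\label{eq:integer}
\sum_{j=1}^q(2v_ja_j-a_j^2)=\sum_{j=1}^qv_j^2-\sum_{j=1}^q(a_j-v_j)^2\le K_q,
\end{equation}
with equality when each $a_j$ is $v_j$ rounded toward zero.

\emph{Upper bound.} Let $x$ be stationary and $y$ optimal, both sorted. As in Lemma \ref{lem:sorted}, moves in opposite directions do not overlap, so $D\le2\sum_i|s_i-t_i|=2\int|F|$. For $\tau\in[0,1)$, put $f_j:=|F(\tau+j-1)|$ for $0\le j\le q$, and $a_j:=f_j-f_{j-1}$. Then $f_0=f_q=0$ and $\sum_ja_j=0$, so
\[
\sum_{j=1}^qf_j=\sum_{j=1}^q(q+1-j)a_j=\sum_{j=1}^qv_ja_j.
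\]
Also $|\Delta(\tau+j-1)|\ge|a_j|$. Lemma \ref{lem:exchange} and \eqref{eq:integer} now give
\[
\gap(x)\le2\int|F|-\|\Delta\|^2\le\int_0^1\sum_{j=1}^q\big(2v_ja_j(\tau)-a_j(\tau)^2\big)\,d\tau\le K_q.
\]

\emph{Lower bound.} Let $\chi$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Put $g:=v_j\chi$ on $[j-1,j)$ for $1\le j\le q$. Then $W_g(0)=0$, and $W_g'(s)=g(s+1)-g(s)=-\chi(s)$ almost everywhere on $[0,\sigma]$. Hence $W_g(s)=-\dist(s,\Z)$. If $s_i$ is an integer, then $W_g(s_i)-W_g(s)=\dist(s,\Z)\le\kappa(s-s_i)$. So \eqref{eq:nash} holds whenever $d=g$ and all start times are integers.

Let $a_j$ be $v_j$ rounded toward zero, and put $f_j:=a_1+\cdots+a_j$. The sequence $(a_j)$ is nonincreasing with sum zero, so $f_j\ge0$ and $f_q=0$. For each $1\le j\le q-1$, take $2f_j$ EVs. In $x$, half of them start at $j-1$ and half at $j$. In $y$, all of them start at $j-\frac12$. This uses $2\sum_jf_j=2\sum_jv_ja_j\le(q^3-q)/6$ EVs, and the rest start at $0$ in both profiles.

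With $b:=g-\sum_ix_i$, the profile $x$ is stationary. On $[j-1,j)$ we have $F=f_j\chi$ and $\Delta=a_j\chi$. By \eqref{eq:device} and the equality case of \eqref{eq:integer},
\[
\gap(x)\ge\sum_{j=1}^q(2v_ja_j-a_j^2)=K_q.
\]
The two bounds agree, and the theorem follows.
$\hfill\blacksquare$

\end{document}
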